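# Selecting Causal Inference Models Without Sample Splitting: When Can the Plug-in Rate Be Beaten?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for validating treatment effect models usually assume that the models were not trained on the validation data. Yet the model that is deployed is often trained on all the data. *How well can we choose among models that have already seen every observation?*

We study this question for uniform features on $[0,1]^d$, with overlap and with $\alpha$-Hölder outcome regressions and propensity score. Let $r=n^{-\alpha/(2\alpha+d)}$ and $k=nr^2$. The plug-in rule selects a model whose $L^2$ error is within $O_{\mathbb P}(r)$ of the best. Under standard Gaussian noise, consider the worst pool of $M\ge2$ known learning algorithms and the best selection rule for that pool. We prove that, for small fixed $\varepsilon$ and every large $n$, the minimax probability of missing the best error by more than $\varepsilon r$ has exact order

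$$\min\{1,\ \log(nM)/\sqrt k\}.$$

Thus the plug-in rate can be beaten for all pools if and only if $\log M=o(\sqrt k)$. If the noise is constrained only by a second moment bound, it cannot be beaten even for $M=2$. Under either noise model, and at every smoothness level, some learning algorithms cannot be validated at the $\sqrt n$ rate.

## 1. Introduction

Models of individualized treatment effects are hard to compare, because the effects they predict are never observed. Alaa & van der Schaar (2019) proposed scoring a model against a plug-in distribution and then correcting the score with influence functions. Their Theorem 1 states a $\sqrt n$ rate for estimating the model's mean squared error (PEHE). Its first condition is that the model be fitted on a separate sample.

This condition matters when the models are refitted on the whole dataset. Cross-validation scores the models fitted on the folds, and its scores need not transfer to the refitted models unless the algorithms are stable. One might hope that a better correction, built with full knowledge of the algorithms, would make the condition unnecessary.

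In this paper, we determine when any such correction can improve on the plug-in rate, in the worst case over pools of algorithms. In the Hölder model of Section 2, let $r$ be the plug-in rate and $k=nr^2$ the effective dimension. With a separate validation sample, the rate can be beaten for pools of size $\log M=o(k)$. Without one, the condition becomes exactly $\log M=o(\sqrt k)$ under Gaussian noise. Under unrestricted noise, no improvement is possible.

The positive result holds for arbitrarily unstable algorithms. Its proof imagines a validation sample large enough to select a model to accuracy $t$, and then bounds the cost of not having that sample:

$$\text{failure probability}\ \lesssim\ \frac1{t^2}\times\underbrace{\frac{\log(nM)}{t^2}}_{\text{imaginary observations}}\times\underbrace{\frac{r^3}{\sqrt n}}_{\text{value of each}}.$$

The last factor is small because one observation synthesized from the plug-in distribution is almost as useful as a real one. A random coding construction shows that the bound is attained when $t$ is a small multiple of $r$, logarithm included.

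### Related Work

Oracle inequalities for selecting and aggregating treatment effect models treat the candidates as fixed or separately trained (van der Laan & Dudoit, 2003; Lan & Syrgkanis, 2023). In supervised learning, Nachum et al. (2025) prove lower bounds for cross-validation, and Luo & Barber (2024) for black-box tests of an algorithm's average performance. Feldman et al. (2026) study test error within a general framework of data-dependent events. Our lower bounds cover all procedures, including those that know the algorithms completely.

The closest work is that of Gastpar et al. (2024). They ask when the loss of a known algorithm can be estimated from its training set, and characterize this through the conditional variance of the loss. For noiseless labels, they obtain impossibility results from nearly orthogonal hypotheses, and they obtain positive results from stability. Earlier, Elder (2016) used error-correcting codes to concentrate posterior uncertainty in one direction. We take the use of codes from these works. Our contribution is to quantify how much of the obstruction survives noise, with a matching upper bound that needs no stability.

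Several tools are borrowed. Hiding a synthetic observation among real ones comes from sample amplification (Axelrod et al., 2020; 2024). Controlling posterior fluctuations through extra observations follows Montanari (2008). The random coding estimates are of the kind used by Polyanskiy et al. (2010), and Theorem 3 uses additive secret sharing (Benaloh & Leichter, 1988).

## 2. Problem Setup

### 2.1. Causal Inference from Observational Data

■ **Observational data.** We observe $D=(Z_1,\dots,Z_n)$, independent copies of $Z=(X,W,Y)$. Here $X$ is a feature, $W\in\{0,1\}$ a treatment, and $Y$ an outcome. Write $\pi(x)=\mathbb P(W=1\mid X=x)$ and $\mu_w(x)=\mathbb E[Y\mid X=x,W=w]$. Under unconfoundedness, the conditional average treatment effect is $T=\mu_1-\mu_0$.

■ **Two noise models.** Fix $\alpha>0$ and an $\alpha$-Hölder ball of radius at least one. The family $\mathcal P$ contains all distributions such that:

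- $X$ is uniform on $[0,1]^d$;
- $\mu_0,\mu_1,\pi$ lie in the ball, with $|\mu_w|\le1$ and $1/4\le\pi\le3/4$;
- $\mathbb E[Y^2\mid X,W]\le2$.

In the subfamily $\mathcal G$, the outcome given $(X,W)$ is $\mathcal N(\mu_W(X),1)$. We set

$$r=n^{-\alpha/(2\alpha+d)},\qquad k=nr^2=n^{d/(2\alpha+d)}.$$

Constants $c,C>0$ depend only on $\alpha$, $d$ and the radius, unless indicated otherwise. All results hold for $n$ above a threshold that does not depend on the pool or its size.

■ **Accuracy.** The PEHE of a model $\widehat T$ is $\ell(\widehat T)=\|\widehat T-T\|^2$. Norms and inner products of functions are those of $L^2[0,1]^d$.

### 2.2. Model Selection Without Splitting

A *learner* is a measurable map from $D$ to $L^2$. A *pool* of $M\ge2$ learners produces models $\widehat T_1,\dots,\widehat T_M$. A *selector* is a possibly randomized map from $D$ to an index $\hat\imath$. Its regret is

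$$\Delta=\|\widehat T_{\hat\imath}-T\|-\min_i\|\widehat T_i-T\|.$$

For a family $\mathcal F$ of distributions, the minimax failure probability is

$$p_{\mathcal F}(t,M)=\sup_{\text{pool}}\ \inf_{\text{selector}}\ \sup_{P\in\mathcal F}\ \mathbb P_P(\Delta>t).$$

The selector may be tailored to the pool and has unlimited computation.

■ **The plug-in benchmark.** Appendix A constructs estimates $\tilde\pi,\tilde\mu_0,\tilde\mu_1$ from the first $\lfloor n/2\rfloor$ observations. The estimate $\widetilde T=\tilde\mu_1-\tilde\mu_0$ satisfies $\mathbb E\|\widetilde T-T\|^2\le Cr^2$. Selecting the model closest to $\widetilde T$ gives $\Delta\le2\|\widetilde T-T\|$, so for every $M$,

$$p_{\mathcal P}(t,M)\le Cr^2/t^2.\tag{1}$$

## 3. Model Selection via Synthesized Observations

*How can we beat (1) when no observation is left for testing?*

Let $\mathcal V$ be the set of nonzero differences $\widehat T_i-\widehat T_{i'}$, scaled to unit norm. Selecting the model closest to a function $f$ gives

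$$\Delta\le2\max_{v\in\mathcal V}|\langle v,T-f\rangle|.\tag{2}$$

Indeed, if $i$ is selected and $i'$ is best, then $\ell(\widehat T_i)-\ell(\widehat T_{i'})\le2\langle\widehat T_i-\widehat T_{i'},f-T\rangle$. Now divide by $\|\widehat T_i-T\|+\|\widehat T_{i'}-T\|$, which is at least $\|\widehat T_i-\widehat T_{i'}\|$.

We place a prior on $\mathcal G$ and take $f$ to be the posterior mean of $T$. Two steps bound the right side of (2) uniformly over priors. A minimax argument then removes the prior.

### 3.1. Step 1: An Imaginary Validation Sample

Suppose we had $J$ further observations. The influence function of $\langle v,T\rangle$ would then give accurate estimates in all directions of $\mathcal V$ at once. All remaining proofs are in the Appendix.

**Lemma 1.** *For $0<\tau\le1$, there are $J\le C\log(nM)/\tau^2$ and statistics $U_v$ of $Z_1,\dots,Z_{n+J}$ with the following property. For all $P\in\mathcal G$ and $q\ge2$, the error $\xi=\max_{v\in\mathcal V}|U_v-\langle v,T\rangle|$ satisfies*

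$$\mathbb E(\xi-\tau)_+^2\le16n^{-2}+C_q\tau^2(r^2/\tau)^q.$$

### 3.2. Step 2: Removing the Imaginary Sample

Let $\overline T_N=\mathbb E[T\mid Z_1,\dots,Z_N]$. Under Gaussian noise, no single observation moves this posterior mean very much.

**Lemma 2.** *For every finitely supported prior on $\mathcal G$ and every $N\ge n$,*

$$\mathbb E\|\overline T_{N+1}-\overline T_N\|^2\le Cr^3/\sqrt n.$$

The Bayes risk can be of order $r^2$, and the lemma says that one observation removes at most $Cr^2\sqrt k/n$ of it. The proof replaces $Z_{N+1}$ by a draw from the plug-in distribution. This is where knowing the form of the noise is essential.

### 3.3. The Selection Guarantee

**Theorem 1.** *For all $M\ge2$, $0<t\le1$ and $q\ge2$,*

$$p_{\mathcal G}(t,M)\le C\,\frac{k^{3/2}\log(nM)}{(nt^2)^2}+C_q\Big(\frac{r^2}{t}\Big)^q.$$

The second term comes from the usual product of nuisance errors. For large $q$, it is negligible when $t$ is of order $r$.

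## 4. Constructing Hard Pools

All hard distributions below are randomized trials with $\pi=1/2$ and $\mu_0=0$. The lower bounds therefore persist in any larger model, including those with unknown feature distributions.

### 4.1. Gaussian Noise

**Theorem 2.** *Let $M\ge2$ and $z=nt^2$. If $1\le z\le ck$, then*

$$p_{\mathcal G}(t,M)\ge c\min\Big\{1,\ \frac{\log(zM)}{\sqrt z}+\frac{k}{z^{3/2}}\Big\}.$$

The effect is drawn from a random code of length about $z$, near the limit of decodability. The log-likelihood of the true word fluctuates by about $\sqrt z$. Over a part of this range of length about $\log(zM)$, the true word is among the $M-1$ most likely words but cannot be identified. The learners output that list. The second term comes from using about $k/z$ codes side by side and letting a learner pick an ambiguous one.

At the plug-in scale, Theorems 1 and 2 match.

**Corollary 1.** *There is $\varepsilon_0>0$ such that, for every fixed $0<\varepsilon\le\varepsilon_0$ and all large $n$, uniformly in $M\ge2$,*

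$$p_{\mathcal G}(\varepsilon r,M)\asymp_\varepsilon\min\Big\{1,\ \frac{\log(nM)}{\sqrt k}\Big\}.$$

*Hence regret $o_{\mathbb P}(r)$ is attainable uniformly over $\mathcal G$, for all pools of size $M=M_n$, if and only if $\log M_n=o(\sqrt k)$.*

This follows by setting $z=\varepsilon^2k$ and choosing $q$ so that $r^q\le k^{-1/2}$. The hard pool does not rely on inaccurate models. Its outputs lie in the Hölder ball and, under the hard distributions, are all within $O(r)$ of $T$.

### 4.2. Unrestricted Noise

**Theorem 3.** *There is $c>0$ such that $p_{\mathcal P}(cr,2)\ge0.49$. The hard distributions have bounded outcomes.*

Together with (1), this shows that plug-in selection is minimax rate optimal over $\mathcal P$ for every pool size. In the construction, the last digits of the outcomes jointly reveal two equally likely candidates for $T$. One is exactly right, and the other is at distance of order $r$.

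■ **Consequences for validation.** The same pools limit the estimation of PEHE itself.

**Corollary 2.** *For each large $n$ there is a learner with $\|\widehat T\|\le1$ for which the following holds. Every estimator of $\ell(\widehat T)$ based on $D$ errs by at least $ck^{1/3}/\sqrt n$, with probability at least $c$, under some $P\in\mathcal G$. The same statement holds over $\mathcal P$ with error $cr$.*

Since $k\to\infty$ for every $\alpha$, neither extra smoothness nor extra influence terms can restore the $\sqrt n$ rate for all such learners.

## 5. Automated Causal Inference: A Worked Case

Table 1 evaluates the results at $\alpha=d/2$, where the source paper's condition on the number of influence terms first allows a single term. Here $r=n^{-1/4}$ and $k=n^{1/2}$.

| Setting | Plug-in rate can be beaten | Regret for two learners |
|---|---|---|
| Separate training sample, Gaussian noise | if $\log M=o(n^{1/2})$ | at most $n^{-1/2}$ |
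| Same sample, Gaussian noise | if and only if $\log M=o(n^{1/4})$ | between $n^{-1/3}$ and $n^{-5/16}$ |
| Same sample, unrestricted noise | for no $M\ge2$ | $n^{-1/4}$ |

*Table 1.* Worst-case pools. The last column omits logarithms. The first row is derived in Appendix B.

■ **What remains open.** We have not determined the exponent for a pool of fixed size under Gaussian noise. Regret of order $k^{1/3}/\sqrt n$ occurs with probability bounded away from zero. For $\alpha\ge d/8$, Theorem 1 attains regret of order $k^{3/8}(\log n)^{1/4}/\sqrt n$ at any fixed confidence level.

■ **Scope.** The selector of Theorem 1 comes from a minimax argument and is not computationally efficient. The hard learners are decoders designed for the given $n$. The Gaussian one in Corollary 2 is bounded in $L^2$ but not uniformly. Stable learners may be much easier to validate, and our results show that better guarantees need some such additional assumption.

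## Appendix A. The Plug-in Model

The functions $\pi$, $\pi\mu_1$ and $(1-\pi)\mu_0$ are $\alpha$-Hölder. They are the regressions on $X$ of $V=W$, $WY$ and $(1-W)Y$, respectively.

Let $\Gamma$ be the projection kernel onto piecewise polynomials of degree $\lfloor\alpha\rfloor$ on a regular grid of order $k$ cubes. Estimate each regression by the average of $\Gamma(x,X_i)V_i$ over $i\le\lfloor n/2\rfloor$.

The bias is uniformly $O(k^{-\alpha/d})=O(r)$. The kernel is $O(k)$ and vanishes unless its arguments share a cube. By Rosenthal's inequality, the $q$th central moment is $O((k/n)^{q/2}+(k/n)^{q-1})=O(r^q)$.

Clip $\tilde\pi$ to $[1/4,3/4]$, obtain $\tilde\mu_w$ by division, and clip it to $[-1,1]$. Then

$$\sup_x\mathbb E\big[|\tilde\pi-\pi|^q+|\tilde\mu_0-\mu_0|^q+|\tilde\mu_1-\mu_1|^q\big](x)\le C_qr^q.\tag{3}$$

This holds for $q=2$ over $\mathcal P$ and for every $q\ge2$ over $\mathcal G$.

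## Appendix B. Proof of Theorem 1

**Proof of Lemma 1.** Use the doubly robust score (Robins et al., 1994)

$$\psi_v(Z)=\langle v,\widetilde T\rangle+v(X)\frac{W-\tilde\pi(X)}{\tilde\pi(X)(1-\tilde\pi(X))}\big(Y-\tilde\mu_W(X)\big).$$

Given $D$, its value at a fresh observation has variance at most $16\cdot5=80$ and mean $\langle v,T+R\rangle$, where

$$R=(\pi-\tilde\pi)\Big(\frac{\mu_1-\tilde\mu_1}{\tilde\pi}+\frac{\mu_0-\tilde\mu_0}{1-\tilde\pi}\Big).$$

By (3), Jensen's inequality and Cauchy–Schwarz, $\mathbb E\|R\|^q\le C_qr^{2q}$.

Take $h=\lceil16\log(nM)\rceil$ groups of $\lceil1280/\tau^2\rceil$ fresh observations. Let $U_v$ be the median of the group averages of $\psi_v$, clipped to $[-2,2]$. Each average is within $\tau/2$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound,

$$\mathbb P(\xi>\tau/2+\|R\|)\le M^2e^{-h/8}\le n^{-2}.\tag{4}$$

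Since $\xi\le4$, we get $\mathbb E(\xi-\tau)_+^2\le16n^{-2}+\mathbb E[\|R\|^2;\|R\|>\tau/2]$. The moment bound on $R$ completes the proof. □

**Proof of Lemma 2.** Put $e_N=\mathbb E\|T-\overline T_N\|^2$. The quantity to be bounded equals $e_N-e_{N+1}$.

Let $\widetilde P$ have uniform features, propensity $\tilde\pi$ and outcomes $\mathcal N(\tilde\mu_W(X),1)$. Write $\Lambda=d\widetilde P/dP$, $\pi_1=\pi$ and $\pi_0=1-\pi$. Then

$$\chi^2(\widetilde P\|P)=\int\sum_w\frac{\tilde\pi_w^2}{\pi_w}e^{(\tilde\mu_w-\mu_w)^2}dx-1\le C\Big(\|\tilde\pi-\pi\|^2+\sum_w\|\tilde\mu_w-\mu_w\|^2\Big).$$

By (3), its expectation is at most $Cr^2$.

Draw $\widetilde Z\sim\widetilde P$ and evaluate $\overline T_{N+1}$ at $(Z_1,\dots,Z_N,\widetilde Z)$. This is a randomized estimator based on $N$ observations, so its Bayes risk is at least $e_N$. With $G=\|T-\overline T_{N+1}(Z_1,\dots,Z_{N+1})\|^2$, that risk is $\mathbb E[G\Lambda(Z_{N+1})]$.

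Condition on $P$ and the first $\lfloor n/2\rfloor$ observations, which fixes $\Lambda$. Since $G$ is symmetric in the remaining observations, we may replace $\Lambda(Z_{N+1})$ by the average $\overline\Lambda$ of $\Lambda(Z_i)$ over $\lfloor n/2\rfloor<i\le N+1$. This average has conditional mean one and conditional variance at most $2\chi^2(\widetilde P\|P)/n$. Therefore

$$e_N-e_{N+1}\le\mathbb E[G(\overline\Lambda-1)]\le(\mathbb EG^2)^{1/2}\,Cr/\sqrt n.$$

Finally, $\|\widetilde T-\overline T_{N+1}\|\le\mathbb E[\|\widetilde T-T\|\mid Z_1,\dots,Z_{N+1}]$. Hence $\mathbb EG^2\le16\,\mathbb E\|\widetilde T-T\|^4\le Cr^4$. □

**Proof of Theorem 1.** Fix a pool and a finitely supported prior, and set $\tau=t/12$. With $J$ and $U_v$ from Lemma 1, let $\xi'=\max_v|U_v-\langle v,\overline T_{n+J}\rangle|$. Since $\xi'\le\mathbb E[\xi\mid Z_1,\dots,Z_{n+J}]$, Jensen's inequality gives $\mathbb E(\xi'-\tau)_+^2\le\mathbb E(\xi-\tau)_+^2$.

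Select the model closest to $\overline T_n$, which uses only $D$. By (2),

$$\Delta\le2\big(\xi+\xi'+\|\overline T_{n+J}-\overline T_n\|\big).$$

Martingale increments are orthogonal. Markov's inequality and Lemma 2 therefore give

$$\mathbb P(\Delta>10\tau)\le\frac{2\,\mathbb E(\xi-\tau)_+^2}{\tau^2}+\frac{CJr^3}{\sqrt n\,\tau^2}.$$

By Lemma 1 and the identity $r^3/\sqrt n=k^{3/2}/n^2$, this has the form claimed in the theorem.

It remains to remove the prior. Hölder balls are totally bounded in the supremum norm. So there is a finite $\mathcal G_0\subset\mathcal G$ such that each $P\in\mathcal G$ has a neighbor $P'\in\mathcal G_0$ with $\|T-T'\|\le\tau$ and $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le n^{-2}$.

The vectors $(\mathbb P_{P'}(\Delta>10\tau))_{P'\in\mathcal G_0}$ of randomized selectors form a convex set. Our bound holds for every prior on $\mathcal G_0$. By the separating hyperplane theorem, one selector meets it, up to an additional $n^{-2}$, at every point of $\mathcal G_0$. Passing from $P'$ to $P$ changes the regret by at most $2\tau$ and the probability by at most $n^{-2}$. Both $n^{-2}$ terms are absorbed in the stated bound. □

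**Separately trained pools.** If the pool is independent of $D$, the second half of $D$ can serve as the fresh observations in (4). Choose $f$ to minimize $\max_v|U_v-\langle v,f\rangle|$. Then (2) gives $\Delta\le4\xi=O_{\mathbb P}(\sqrt{\log(nM)/n}+r^2)$ when $\log M=o(n)$. This is the first row of Table 1.

## Appendix C. Proof of Theorem 2

### C.1. A family of trials

Divide $[0,1]^d$ into $K=m^d\asymp k$ cubes, where $m=\lceil n^{1/(2\alpha+d)}\rceil$. Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(0,1)^d$. Let $\phi_j$ be its copy on cube $j$, rescaled in the argument only. Put

$$\delta=am^{-\alpha},\qquad T_\sigma=\delta\sum_j\sigma_j\phi_j.$$

Fix $0<a\le1/16$ small enough that $T_\sigma$ lies in the Hölder ball whenever all $|\sigma_j|\le1$. Then $\delta\asymp r$ and $c\le n\delta^2/K\le a^2$. Take $\pi=1/2$, $\mu_0=0$ and $\mu_1=T_\sigma$.

Form $B$ disjoint blocks of $b$ cubes, where $b$ exceeds a large constant $b_0$. Let the $\sigma_j$ be independent uniform signs inside the blocks and zero elsewhere.

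With $S_j=\delta\sum_iW_i\phi_j(X_i)Y_i$, the likelihood is proportional to $\prod_je^{\sigma_jS_j}$. The posterior thus factorizes. On block $g$, its density with respect to the uniform law on $\{\pm1\}^b$ is

$$L_g(s)=\prod_{j\in g}\frac{e^{s_jS_j}}{\cosh S_j}.$$

Let $I_g=\log L_g(\sigma_g)$, where $\sigma_g$ is the true word on block $g$. Write $\mathbb P_s,\mathbb E_s$ for averaging over a uniform word $s$ with the data fixed. Call block $g$ *good* if:

1. $|I_g-\mathbb EI_g|\le\sqrt b$ and $I_g\ge-4$;
2. $\mathbb E_s[L_g(s);L_g(s)\le e^{I_g}]\ge1/2$;
3. $\mathbb P_s(L_g(s)\ge e^{I_g})\le Ce^{-I_g}/\sqrt b$.

**Lemma 3.** *We have $\mathbb EI_g\le b/512$, and each block is good with probability at least $1/4$.*

*Proof.* Given $\sigma$ and all $(X_i,W_i)$, the $S_j$ are independent $\mathcal N(\sigma_j\lambda_j,\lambda_j)$ variables, where $\lambda_j=\delta^2\sum_iW_i\phi_j^2(X_i)$. Here $c\le\mathbb E\lambda_j\le a^2/2$ and $\operatorname{Var}\lambda_j\le a^2\delta^2\to0$. Since $I_g\le\sum_{j\in g}\sigma_jS_j$, the bound on $\mathbb EI_g$ follows.

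*Condition 1.* The law of $I_g$ given $\sigma$ does not depend on $\sigma$. Deleting observation $i$ changes $I_g$ by at most $2\delta|Y_i|$, and only if $X_i$ lies in the block. The Efron–Stein inequality gives $\operatorname{Var}I_g\le8n\delta^2b/K\le b/32$. Also, $\mathbb P(I_g<-4\mid D)=\mathbb E_s[L_g;L_g<e^{-4}]\le e^{-4}$. So condition 1 fails with probability at most $2/32$.

*Condition 2.* Its left side is the conditional distribution function of $I_g$ given $D$, evaluated at $I_g$. So it holds with probability at least $1/2$.

*Condition 3.* Choose constants such that $\mathbb P(c_1\le|S_j|\le C_1)\ge63/64$. By Markov's inequality, with probability at least $31/32$ at least half the cubes of the block satisfy these bounds.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $Q(V)=\sup_x\mathbb P(x\le V\le x+h)$ for some $h>0$, and the $V_j$ are independent, then

$$Q\Big(\sum_jV_j\Big)\le C\Big(\sum_j\big(1-Q(V_j)\big)\Big)^{-1/2}.$$

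Apply it under the posterior, with $V_j=s_jS_j$ and $h=c_1$. On the event above, $\log L_g(s)$ lies in any unit interval with posterior probability at most $C/\sqrt b$. Changing measure gives, for all $x$,

$$\mathbb P_s(L_g\ge e^x)\le\sum_{i\ge0}e^{-x-i}\,C/\sqrt b.$$

This implies condition 3. All three conditions hold with probability at least $1/2-3/32>1/4$. □

### C.2. Random codebooks

Independently for each block, and independently of $(\sigma,D)$, draw $x_g$ uniformly from $[\mathbb EI_g-\sqrt b,\ \mathbb EI_g+3\sqrt b]$. Then draw $\lceil e^{x_g}\rceil$ independent uniform words, called *decoys*. Insert $\sigma_g$ among them at a uniformly random position to form the codebook of block $g$.

Given the codebooks, the true positions are independent and uniform. Given also $D$, an entry $s$ is the true one with probability proportional to $L_g(s)$ within its codebook. Call this probability its *weight*.

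An entry is *eligible* if its weight is at most $1/2$ and its dot product with every other entry of its codebook is at most $b/4$. Eligibility is determined by $D$ and the codebooks.

**Lemma 4.** *Condition on $(\sigma,D)$ with block $g$ good, and on $x_g=I_g+y$ with $4\le y\le2\sqrt b$. With probability at least $1/2$, the true entry is eligible, its weight is at least $e^{-y}/17$, and at most $Ce^y/\sqrt b$ decoys have equal or greater weight.*

*Proof.* For $b_0$ large we have $0\le x_g\le b/64$. So the number of decoys lies between $e^{x_g}$ and $2e^{x_g}$. We exclude four events, each of probability at most $1/8$. All sums below run over decoys.

- Some decoy has dot product above $b/4$ with $\sigma_g$. By Hoeffding's inequality, this has probability at most $2e^{b/64}e^{-b/32}$.
- The sum $e^{-I_g}\sum_sL_g(s)\mathbf 1\{L_g(s)\le e^{I_g}\}$ is below one. Its terms are independent and lie in $[0,1]$. By condition 2, its mean is $\nu\ge e^y/2>27$. Chebyshev's inequality bounds the probability by $\nu/(\nu-1)^2$.
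- The sum $e^{-I_g}\sum_sL_g(s)$ exceeds $16e^y$. Its mean is at most $2e^y$, so Markov's inequality applies.
- The number of decoys with $L_g(s)\ge e^{I_g}$ exceeds eight times its mean. By condition 3, that mean is at most $Ce^y/\sqrt b$.

Outside these events, the true weight lies between $1/(1+16e^y)$ and $1/2$, and all the claims hold. □

On a good block, $y=x_g-I_g$ has density $1/(4\sqrt b)$ throughout $[4,2\sqrt b]$.

### C.3. From lists to pools

Consider any rule that lists at most $M-1$ eligible entries, using $D$ and the codebooks. Let $p_*$ be the probability that some listed entry is true.

For an entry $s$ of block $g$, let $v_{g,s}$ be $\sum_{j\in g}s_j\phi_j$ scaled to unit norm. Then

$$\langle v_{g,s},T_\sigma\rangle=u\,\frac{s\cdot\sigma_g}{b},\qquad u=\delta\|\phi\|\sqrt{b/K}\asymp\sqrt{b/n},\qquad\|T_\sigma\|=u\sqrt B.$$

Fix $\rho\ge u\sqrt B$ and a unit vector $v_0$ orthogonal to every $\phi_j$. The pool outputs $\rho v_{g,s}$ for each listed entry. Its remaining places hold the *neutral* model $\sqrt{\rho^2-\rho u}\,v_0$. After subtracting $\rho^2+\|T_\sigma\|^2$, the PEHE is

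$$-2\rho u\ \text{ for a true entry},\qquad-\rho u\ \text{ for the neutral model},\qquad\ge-\rho u/2\ \text{ for a false entry}.$$

Condition on $D$, the codebooks and the selector's choice. If it chooses a listed entry, that entry is false with probability at least $1/2$, and the neutral model is then better by at least $\rho u/2$. If it chooses the neutral model, it loses $\rho u$ whenever a listed entry is true.

Now fix codebooks for which the conditional probability that some listed entry is true is at least $p_*$. They define a deterministic pool and a prior. Under that prior, every selector has excess PEHE at least $\rho u/2$ with probability at least $p_*/2$. All models lie within $2\rho$ of $T_\sigma$, so

$$\mathbb P(\Delta\ge u/8)\ge p_*/2.\tag{5}$$

Choose $b=\max\{b_0,\lceil Cz\rceil\}$, with $C\ge1$ large enough that $u/8>t$. Then $b\asymp z$, and $b\le K$ when $z\le ck$.

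### C.4. Two listing rules

■ **One block.** Take $B=1$ and list the $M-1$ heaviest eligible entries, or all of them if there are fewer. Set $y_*=\min\{2\sqrt b,\tfrac14\log(bM)\}$. For $b_0$ large, $y_*\ge8$, and every $y\le y_*$ satisfies

$$Ce^y/\sqrt b\le CM^{1/4}b^{-1/4}<M-1.$$

So the true entry is listed whenever the conclusion of Lemma 4 holds with $4\le y\le y_*$. Hence

$$p_*\ge\frac14\cdot\frac{y_*-4}{4\sqrt b}\cdot\frac12\ge c\min\Big\{1,\frac{\log(bM)}{\sqrt b}\Big\}.$$

With $\rho=u$, this pool consists of functions $T_s$ and the zero function, as claimed after Corollary 1.

■ **Many blocks.** Take $B=\lfloor K/b\rfloor$ and list only the heaviest eligible entry over all blocks. The expected fraction of good blocks is at least $1/4$. So with probability at least $1/7$, at least $B/8$ blocks are good.

Given $(\sigma,D)$, the codebooks are independent. By Lemma 4 with $4\le y\le5$, each good block contains an eligible entry of weight at least $e^{-5}/17$ with probability at least $1/(8\sqrt b)$. If any block does, the listed entry has at least that weight. Since $p_*$ is the expected weight of the listed entry,

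$$p_*\ge\frac{e^{-5}}{17}\cdot\frac17\Big(1-e^{-B/(64\sqrt b)}\Big)\ge c\min\{1,k/b^{3/2}\}.$$

Using the better of the two rules in (5) proves Theorem 2. □

## Appendix D. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Use $T_\sigma$ from Appendix C, with $\sigma$ uniform on $\{\pm1\}^K$ and $\pi=1/2$.

■ **A coarse outcome.** Suppose $W=1$ and $X$ lies in cube $j$. With probability $\phi_j(X)$, let $Y^\circ$ be a random sign with mean $\delta\sigma_j$. In all other cases let $Y^\circ=0$. Then $\mathbb E[Y^\circ\mid X,W]=WT_\sigma(X)$.

Put $O=(j,Y^\circ)$ if $Y^\circ\ne0$, and $O=0$ otherwise. Given $O$, the law of $(X,W,Y^\circ)$ does not depend on $\sigma$. Give each observation the *label* $A=(O,U)$, where $U$ is independent and uniform on $\{1,\dots,n^3\}$. There are finitely many possible labels. The $n$ observed labels are distinct with probability at least $1-1/n$.

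■ **The prior.** For every set $H$ of $n$ possible labels, let $Q_H$ be the posterior of $\sigma$ after observing those labels. Draw $\sigma^H\sim Q_H$, independently over $H$ and independently of $\sigma$.

Encode the unordered pair $\{\sigma,\sigma^H\}$ as an element of a fixed finite cyclic group. Draw shares $(\gamma_{H,A})_{A\in H}$ uniformly, subject to their sum being that element, independently over $H$.

The vector $\sigma$ and all the shares together specify one distribution. Its outcome is

$$Y=Y^\circ+\omega\,\iota\big(A,(\gamma_{H,A})_{H\ni A}\big),$$

where $\omega$ is an independent uniform sign and $\iota$ is a fixed injection of a finite set into $(0,1/4)$. Under this distribution the observations are i.i.d., $|Y|\le5/4$, and $\mathbb E[Y\mid X,W]=WT_\sigma(X)$. So it belongs to $\mathcal P$. Each outcome reveals its label and that label's shares.

■ **The posterior.** Suppose the observed labels are distinct and form the set $H$. Summing the shares for $H$ reveals $\{\sigma,\sigma^H\}$, and given their sum these shares are uniform. For every other set $H'$, at least one share is missing. The observed shares for $H'$ are then uniform, whatever pair they encode.

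The data therefore carry no information on $(\sigma,\sigma^H)$ beyond the labels and the unordered pair. Given the labels, $\sigma$ and $\sigma^H$ are independent draws from $Q_H$. So given all the data, if the two members of the pair differ, each is the truth with probability $1/2$.

■ **Separation.** Given the labels, the coordinates of $\sigma$ are independent, with means $\zeta_j$ say. Each observation has a nonzero coarse outcome in cube $j$ with probability at most $1/(2K)$. A sign with mean $\pm\delta$ has Kullback–Leibler divergence at most $\delta^2$ from a fair sign. Hence the mutual information between $\sigma_j$ and the labels is at most $n\delta^2/(2K)$. Pinsker's inequality gives $\mathbb E\zeta_j^2\le a^2$.

The dot product of two independent posterior draws has conditional mean $\sum_j\zeta_j^2$ and conditional variance at most $K$. By Markov's and Chebyshev's inequalities, it exceeds $K/2$ with probability at most $4a^2+16/K$. Thus, with probability at least $63/64-o(1)$, the labels are distinct and

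$$\|T_\sigma-T_{\sigma^H}\|\ge\delta\|\phi\|\asymp r.$$

This event is determined by the data.

Let the two learners decode the pair and output the two corresponding effects, in lexicographic order. They output zero if decoding fails. On the event above, any selector picks the wrong effect with conditional probability $1/2$. Since $63/128>0.49$, the theorem follows. □

**Proof of Corollary 2.** Over $\mathcal G$, use the many-block pool with $M=2$, $b\asymp k^{2/3}$ and $\rho=1$. Every selector has excess PEHE at least $u/2\asymp k^{1/3}/\sqrt n$ with probability at least a constant $c_0$.

Over $\mathcal P$, rescale the two effects in the preceding proof to unit norm. On the separation event, the wrong one has excess PEHE $\|T_\sigma-T_{\sigma^H}\|^2/\|T_\sigma\|\ge\delta\|\phi\|\asymp r$. Here we may take $c_0=0.49$.

In either case, suppose both PEHEs could be estimated with error below half this gap, each with failure probability uniformly below $c_0/2$. Selecting the smaller estimate would contradict the bound. So at least one of the two learners has the stated property. □
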